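\documentclass{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\impl}{\supset}
\newcommand{\seq}{\rightarrow}
\newcommand{\LK}{\ensuremath{\mathbf{LK}}}
\newcommand{\LKeq}{\ensuremath{\mathbf{LK}_=}}
\newcommand{\LKw}[1]{\ensuremath{\mathbf{LK}_=^{#1}}}
\newcommand{\sub}[2]{[#1\backslash #2]}
\newcommand{\two}{\mathbf{2}}
\newcommand{\gA}{\mathfrak{A}}
\newcommand{\gB}{\mathfrak{B}}
\newcommand{\gG}{\mathfrak{G}}
\newcommand{\Mod}{\mathcal{M}}

\title{One More Variable in Cut Formulas\\Gives a Non-Elementary Speed-Up}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
How far a proof can be compressed by cuts depends on the formulas admitted as
lemmas. In this paper we show that the number of quantified variables in these
formulas induces a strict hierarchy with non-elementary gaps. For every fixed
$k\geq 1$ we give prenex skolemized sequents, with at most two variables per
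formula, which have proofs with $O(n)$ inferences if cut formulas may use $k+1$
bound variables. With $k$ reusable bound variables, the number of inferences is
at least a tower of twos of height $n-O(1)$. This lower bound holds for dag-like
proofs in predicate logic with equality, and it places no restriction on the free
variables, terms or quantifier alternations of the cuts. Without equality we
obtain the same separation for sequents with three variables per formula.
\end{abstract}

\section{Introduction}

A lemma may be far more complicated than the theorem it helps to prove. This
freedom is the source of the power of the cut rule: Statman~\cite{Statman} and
Orevkov~\cite{Orevkov} found short proofs for which the removal of all cuts costs
a tower of exponentials $2_n$, where $2_0=1$ and $2_{n+1}=2^{2_n}$. The same
freedom makes lemmas hard to find, and so methods for generating them work within
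restricted classes of formulas. By cut-elimination no such restriction affects
provability. It is therefore important to know which restrictions affect the
length of proofs, and by how much.

This question was raised in general form by Baaz and Leitsch~\cite{BaazLeitsch},
who analyzed negation normal form, prenex form and monotone formulas. The role of
quantifier depth and alternation is well understood from the work of
Zhang~\cite{Zhang}, Gerhardy~\cite{Gerhardy} and Buss~\cite{Buss}: these
parameters control the height of the tower in cut-elimination. The number of
variables has been studied mainly as a restriction on entire proofs. Hirsch,
Hodkinson and Maddux~\cite{HHM} give, for every $k\geq 3$, a three-variable
sentence which is provable with $k+1$ variables but not with $k$. That result
concerns incomplete calculi. Once only the lemmas are restricted, a proof can
keep any number of objects in its eigenvariables, and the calculus is complete.

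The number of variables in lemmas became a practical issue in algorithmic
cut-introduction. The method of~\cite{HLRW} produces cuts $\forall x.A$ with $A$
quantifier-free. Hetzl, Leitsch, Reis, Tapolczai and Weller~\cite{HLRTW} passed
to a cut $\forall x_1\cdots\forall x_k.A$ in logic with equality. In their
experiments, more than a fifth of the proofs compressed in this way were not
compressed by the one-variable algorithm. They proposed quantifier alternations
as a further step; see~\cite{EHLRW,LeitschLettmann} for later developments. Their
observation leads to a basic question: does every additional variable add power,
or does some fixed number suffice when many cuts and arbitrary alternations are
allowed? General bounds on cut-elimination cannot separate $k+1$ from $k\geq 2$
variables, because two variables already give non-elementary compression
(Lemma~\ref{lem.short} below). We are not aware of an earlier separation.

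In this paper we prove that, for every $k\geq 1$, cuts with $k+1$ bound variables
have a non-elementary speed-up over cuts with $k$ bound variables
(Theorem~\ref{thm.main}). The end-sequents have at most two variables per
formula. Thus the number of variables needed in useful lemmas is not bounded in
terms of the number in the theorem. The lower bound comes from a general
statement (Theorem~\ref{thm.transfer}) which turns two graphs that are
indistinguishable with $k$ variables into a bound on the number of inferences.
Together with a theorem of Rossman~\cite{Rossman} it also shows that no fixed
number of variables suffices in the presence of a linear order and the least
element principle (Theorem~\ref{thm.order}). In that case the number of variables
in one formula of the end-sequent grows with $k$.

\section{Proofs and Quantifier Blocks}

We use the calculus {\LKeq} of~\cite{HLRTW}. Sequents are pairs of multisets.
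Initial sequents are $A\seq A$, for any formula $A$, and $\seq u=u$. Besides the
rules of {\LK} there are equality rules such as
\[
\frac{\Gamma\seq\Delta,u=v\qquad A[u],\Pi\seq\Lambda}
     {A[v],\Gamma,\Pi\seq\Delta,\Lambda},
\]
which replace any number of occurrences of $u$, possibly none. The other equality
rules have $v=u$ in place of $u=v$, or $A$ in the succedent, or both. The rules
$\forall_{\rm l}$ and $\exists_{\rm r}$ are {\em weak}, and $\forall_{\rm r}$ and
$\exists_{\rm l}$ are {\em strong}. A {\em $\Sigma_1$-sequent} has universal
prenex sentences on the left and existential prenex sentences on the right.

Like Gentzen, we distinguish {\em parameters} $a,b,\ldots$ from {\em bound
variables} $x,y,\ldots$, and no quantifier lies in the scope of another one with
the same variable. The terms substituted by inferences contain no bound
variables. Subformulas are meant literally, so a bound variable may occur free in
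a subformula.

\begin{definition}
The {\em length} $|\varphi|$ of a proof $\varphi$ counts its inferences. Proofs
may be dag-like unless they are called tree-like. By $\|S\|$ we denote the number
of symbols of a sequent or a multiset of formulas $S$.
\end{definition}

\begin{definition}
The {\em width} of a formula is the largest number of bound variables occurring
free in one of its subformulas. The calculus \LKw{k} is {\LKeq} with the cut rule
restricted to formulas of width at most $k$.
\end{definition}

Up to vacuous quantifiers, the formulas of width at most $k$ are those which can
be written with $k$ bound variables when variables may be reused. Parameters are
not counted.

\begin{example}
A formula $\forall x_1\cdots\forall x_k.A$ with $A$ quantifier-free has width at
most $k$. The formula
$\forall x(P(a,x)\impl\exists y(P(x,y)\land\forall z.P(y,g(z,a,b))))$
has width~2.
\end{example}

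For universal lemmas as they are used in~\cite{HLRTW}, the advantage of a block
disappears when several cuts are allowed.

\begin{proposition}\label{prop.blocks}
Let $A(a_1,\ldots,a_p)$ be quantifier-free, and suppose that the $a_i$ occur
neither in $\Gamma,\Delta$ nor in the $p$-vectors of terms
$\bar u_1,\ldots,\bar u_q$. Then
$\Gamma\seq\Delta,\bigwedge_j A(\bar u_j)$ can be derived from
$\Gamma\seq\Delta,A(\bar a)$ in \LKw{1} by $O(pq^2)$ inferences, of which $pq$
are weak quantifier inferences.
\end{proposition}
\begin{proof}
Let $B_i=\bigwedge_j A(u_{j,1},\ldots,u_{j,i},a_{i+1},\ldots,a_p)$. We obtain
$\Gamma\seq\Delta,B_0$ propositionally. The sequent
$\forall x.B_{i-1}\sub{a_i}{x}\seq B_i$ is proved by taking, for each $j$, the
$j$-th conjunct of the instance at $u_{j,i}$. So $\forall_{\rm r}$ and one cut
lead from $\Gamma\seq\Delta,B_{i-1}$ to $\Gamma\seq\Delta,B_i$. \qed
\end{proof}

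A lower bound for \LKw{k} must therefore exclude all such ways of handling
variables one at a time.

\section{Constructing Short Proofs}
\label{sec.short}

Our sequents describe a long chain of graph homomorphisms whose first graph
contains a clique of size $K\geq 2$ and whose last graph does not. The graphs are
indexed by {\em times} $0,\,s\cdot 0,\,s\cdot(s\cdot 0),\ldots$, where $0$ and
$s$ are constants and the binary function symbol $\cdot$ associates to the left.
The edge relation is $E$, and $\tau x$ is the time of the vertex $x$. We write
$C(x_1,\ldots,x_K)$ for $\bigwedge_{i\neq j}E(x_i,x_j)$.

\begin{definition}\label{def.axioms}
Let $\two,c_1,\ldots,c_K,d_1,\ldots,d_{K-1}$ be constants. The set $\Gamma_K$
consists of
\begin{align*}
&N0\land Ns\land N\two, \tag{A1}\\
&\forall xy\,\bigl(Nx\land Ny\impl N(x\cdot y)\land
   \two\cdot x\cdot y=x\cdot(x\cdot y)\\
&\hspace{3.1cm}\land\pi_1\langle x,y\rangle=x\land
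   \pi_2\langle x,y\rangle=y\bigr), \tag{A2}\\
&\forall xy\,(E(x,y)\impl x\neq y\land\tau x=\tau y), \tag{A3}\\
&\forall x\,(Q_0x\lor Q_1x), \tag{A4}\\
&\forall xy\,(E(x,y)\land Q_i(\tau x)\impl
   E(f_ix,f_iy)\land\tau f_ix=s\cdot\tau x)\quad(i=0,1), \tag{A5}\\
&C(c_1,\ldots,c_K)\land\tau c_1=0. \tag{A6}
\end{align*}
For a closed term $e$ we put
\begin{align*}
F(e)&:\ \forall x\,(\tau x=e\impl x=d_1\lor\cdots\lor x=d_{K-1}),\\
G(e)&:\ \forall x_1\cdots x_K\,\neg(C(x_1,\ldots,x_K)\land\tau x_1=e).
\end{align*}
For $n\geq1$ let $e_n$ be $\two\cdot\two\cdots\two\cdot s\cdot 0$, with $n$
occurrences of $\two$.
\end{definition}

The constant $\two$ behaves like the Church numeral two, so $e_n$ names the time
$2_n$. This term and the formulas $H_{i+1}$ below adapt Statman's
construction~\cite{Statman}. Pairing serves to keep these formulas narrow. It is
available only on $N$, and nothing forces vertices to belong to $N$. Each
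homomorphism is either $f_0$ or $f_1$, and the axioms do not say which. This will
prevent a proof from crossing the chain with a few very deep terms.

\begin{example}
For $K=3$ the set $\Gamma_3$ provides a triangle at time $0$, while $F(e_n)$
allows only two vertices at time $e_n$. The natural invariant for refuting this is
``there is a triangle at time $y$''. It has width~3, although no formula of
$\Gamma_3,F(e_n)$ has more than two variables.
\end{example}

\begin{lemma}\label{lem.short}
For fixed $K\geq2$, the sequents $\Gamma_K,F(e_n)\seq$ and
$\Gamma_K,G(e_n)\seq$ have tree-like \LKw{K}-proofs of length $O(n)$.
\end{lemma}
\begin{proof}
Using a different variable $z$ for each $i$, define
\begin{align*}
H_0(y)&:\ Ny\land\exists x_1\,(\tau x_1=y\land
          \exists x_2\cdots x_K.C(x_1,\ldots,x_K)),\\
H_{i+1}(y)&:\ Ny\land\forall z\,(\pi_1z=y\land H_i(\pi_2z)\impl
          H_i(\pi_1z\cdot\pi_2z)).
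\end{align*}
Let $u,v$ be terms without bound variables. In $H_i(u)$ the argument of each
inner $H_j$ contains just one bound variable. Hence only subformulas of
$\exists x_2\cdots x_K.C$ can have more than two bound variables free, and
$H_i(u)$ has width $K$. We give five derivations, omitting $\Gamma_K$ from all
antecedents.
\begin{enumerate}
\item $H_{i+1}(u),H_i(v)\seq H_i(u\cdot v)$. The hypotheses contain $Nu$ and
$Nv$. Instantiate $z$ by $\langle u,v\rangle$ and rewrite with (A2).

\item From $\Pi,H_i(\pi_2a)\seq H_i(u\cdot\pi_2a)$, with $a$ not in $\Pi$ or $u$,
we can derive $\Pi,Nu\seq H_{i+1}(u)$. Rewrite with the hypothesis $\pi_1a=u$,
discharge the hypotheses on $a$, and generalize $a$.

\item $H_{i+1}(u)\seq H_{i+1}(\two\cdot u)$. From $H_{i+1}(u)$ and $H_i(v)$, two
uses of~1 give $H_i(u\cdot(u\cdot v))$, and (A2) gives
$H_i(\two\cdot u\cdot v)$. Take $v=\pi_2a$ and apply~2; the formula
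$N(\two\cdot u)$ follows from (A1) and (A2). Taking $u=\pi_2b$ and applying~2
once more, we also obtain $\seq H_{i+2}(\two)$.

\item $\seq H_0(0)$ and $\seq H_1(s)$. The first follows from (A1) and (A6). For
the second, assume $H_0(v)$ and take $\bar b$ with $C(\bar b)$ and $\tau b_1=v$.
By (A3) all $b_j$ have time $v$. In each of the two cases $Q_iv$ of (A4), axiom
(A5) gives $C(f_ib_1,\ldots,f_ib_K)$ and $\tau f_ib_1=s\cdot v$. With (A1) and
(A2) this yields $H_0(s\cdot v)$. Now apply~2.

\item $H_0(e),F(e)\seq$ and $H_0(e),G(e)\seq$. The second is immediate. For the
first, (A3) gives $K$ distinct elements of time $e$. Each equals one of
$d_1,\ldots,d_{K-1}$, and every case of this finite distinction is contradictory.
\end{enumerate}
The lengths of these derivations are bounded in terms of $K$ alone. Their cut
formulas are quantifier-free or of the form $H_j(u)$. From
$H_{n+1}(\two),\ldots,H_2(\two)$, $H_1(s)$ and $H_0(0)$ we obtain $H_0(e_n)$ by
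$n+1$ uses of~1, and we finish with~5. \qed
\end{proof}

These proofs use only intuitionistic reasoning and have $2^{O(n)}$ symbols. Their
length is $2^{O(n)}$ if initial sequents and equality rules are restricted to
atoms.

\section{Proving a Lower Bound}
\label{sec.lower}

Fix $k\geq1$. We will use two chains of graphs, one suitable for the beginning
and one for the end, which $k$ variables cannot tell apart. We then define a
notion of truth that uses the first chain at early times and the second at late
times, without fixing the place of the transition. An inference can at most halve
the interval in which the transition may lie.

Graphs are finite, non-empty, undirected and loop-free. We treat two cases at
once. In the {\em plain case} their language is $E,=$. In the {\em ordered case}
they also carry a linear order $<$, and the calculus has the additional rule
without premises
\[
\exists x.A(x)\seq\exists x\,(A(x)\land\forall y\,(y<x\impl\neg A(y))),
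\tag{min}
\]
each use of which counts as an inference.

For tuples of vertices of the same length $j\leq k$ we write
$(\gG,\bar p)\equiv_r(\gG',\bar p')$ if they satisfy the same parameter-free
formulas $A(x_1,\ldots,x_j)$ of width at most $k$ and quantifier depth at most
$r$ in the language of graphs. This is the equivalence of the $k$-pebble
game~\cite{Barwise,Immerman}. It passes to subtuples and to smaller $r$. It has
the {\em extension property}: if $j<k$ and $r\geq1$, then for every vertex $q$
there is a $q'$ with $(\gG,\bar pq)\equiv_{r-1}(\gG',\bar p'q')$. Indeed, up to
equivalence there are only finitely many relevant formulas true of $\bar pq$, and
one can quantify the last variable in their conjunction.

\begin{definition}\label{def.model}
Let $\gA,\gB$ be disjoint graphs with distinguished vertices
$p_1,\ldots,p_K$ in $\gA$ and $q_1,\ldots,q_{K-1}$ in $\gB$. Let $M\geq1$ and let
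$w=w_0w_1\cdots$ be an infinite binary word. The structure $\Mod(\gA,\gB,M,w)$
has two kinds of elements: the set $L$ of $\lambda$-terms modulo
$\beta$-conversion, and the {\em points} $(t,p)$ with $t\in\mathbb N$ and $p$ a
vertex of $\gA$ or $\gB$. We call $t$ the {\em time} of the point and the graph
containing $p$ its {\em side}. The symbols are interpreted as follows.
\begin{itemize}
\item $N$ is $L$. The constants $0,s$ are two distinct $\lambda$-variables, and
$\two$ is $\lambda xy.x(xy)$. On $L$, the function $\cdot$ is application, and
$\langle\,,\rangle$ is any bijection $L^2\to L$, with projections $\pi_1,\pi_2$.
\item $\tau(t,p)=s^t0$. The set $Q_1$ is $\{s^t0\mid w_t=1\}$, and $Q_0$ is its
complement. If $w_t=i$ then $f_i(t,p)=(t+1,p)$.
\item $E$ consists of the pairs $((t,p),(t,q))$ with $p,q$ adjacent in $\gA$ or
in $\gB$.
\item $c_i=(0,p_i)$ and $d_j=(M,q_j)$.
\item In the ordered case, $<$ starts with any well-order of $L$. The points
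follow, ordered by time, then by side, then by the order of their graph.
\item All remaining function values are $0$, and all remaining predicates are
empty. This includes all symbols not mentioned so far. Equality is identity.
\end{itemize}
Let $U$ be the universe without the points of time $M$ on side $\gA$. A formula
$\forall\bar x.B$, with $B$ quantifier-free, {\em holds on $U$} if $B$ is true in
this structure for all values of $\bar x$ in $U$.
\end{definition}

The elements $s^t0$ are distinct by the Church--Rosser theorem, and $e_n$ denotes
$s^{2_n}0$. If $p_1,\ldots,p_K$ is a clique, then all sentences of $\Gamma_K$ are
true in the structure.

\begin{theorem}[Transfer]\label{thm.transfer}
Let $\Theta$ be a multiset of universal prenex sentences, of any width. Let
$\varphi$ be an \LKw{k}-proof of $\Theta\seq$, with {\rm(min)} allowed in the
ordered case, and put $h=5|\varphi|+\|\Theta\|+3$. Suppose that $\gA\equiv_h\gB$
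and that, for every $w$, all sentences of $\Theta$ hold on $U$ in
$\Mod(\gA,\gB,M,w)$. Then $M<2^{3h+4}$.
\end{theorem}

The proof occupies the rest of this section. Assume for a contradiction that
$M\geq2^{3h+4}$, and put $m=4h$.

\subsection{Bounding formulas and terms}

The {\em height} of a formula is its nesting depth of connectives and
quantifiers. The first lemma is a version of a bound going back to
Parikh~\cite{Parikh} and Kraj\'{\i}\v{c}ek~\cite{Krajicek}.

\begin{lemma}\label{lem.height}
We may assume that all formulas of $\varphi$ have height at most $h$.
\end{lemma}
\begin{proof}
Let $R$ consist of the numbers $0,\ldots,\|\Theta\|$, the heights of the
principal formulas of logical inferences, and, for each use of (min), the five
numbers following the height of $A$. In every formula replace each maximal
subformula whose height is not in $R$ by the atom $N0$. Heights do not depend on
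terms, so this operation commutes with the substitution and replacement of terms.
It keeps the outermost symbol of every principal formula of a logical inference,
and the symbols displayed in (min). It introduces no variables. Hence all
inferences remain correct, widths do not increase, and the end-sequent is
unchanged. Along a branch of a new formula, the original heights of the
non-atomic subformulas are distinct positive elements of $R$. There are at most
$h$ of these. \qed
\end{proof}

A term is {\em visible} if it is an argument of an atom of $\varphi$ with
predicate $=$, $E$ or $<$, or if a weak quantifier inference substitutes it.
Visible terms may contain bound variables. A {\em name} is a variable of either
kind or one of the constants $c_i,d_j$.

\begin{lemma}\label{lem.word}
The word $w$ can be chosen so that the following holds. Whenever a visible term
denotes a point $(t,p)$, it consists of fewer than $m$ symbols $f_0,f_1$ applied
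to a name, and this name denotes a point $(t',p)$ with $t-m<t'\leq t$.
\end{lemma}
\begin{proof}
Each formula of $\varphi$ belongs to the end-sequent or is one of the at most two
auxiliary formulas of some inference. So there are at most $h$ distinct formulas,
each with at most $2^h$ atoms, and at most $h2^{h+1}+h\leq h2^{h+2}$ visible
terms. Let a visible term $f_{i_j}\cdots f_{i_1}\nu$, with $\nu$ a name and
$j\geq m$, exclude all cyclic shifts of $i_1\cdots i_m$. At most
$mh2^{h+2}=16h^22^h$ words are excluded. This is less than $2^m$ since $h\geq3$.
Let $w$ be the infinite repetition of a word of length $m$ that is not excluded.

A term denoting a point must have the form $f_{i_j}\cdots f_{i_1}\nu$, where
$\nu$ denotes a point $(t',p)$ and $i_1\cdots i_j=w_{t'}\cdots w_{t'+j-1}$. Its
value is then $(t'+j,p)$. If $j\geq m$, then $i_1\cdots i_m$ is a cyclic shift of
the chosen word, so the term is not visible. \qed
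\end{proof}

We fix this $w$ and write $\Mod$ for the structure. Put $g\approx g'$ if $g=g'$
or if $g,g'$ are points of the same time. All functions of $\Mod$ respect
$\approx$, and so do all predicates other than $=$, $E$ and $<$.

Among the subformulas of formulas of $\varphi$, we call those of width at most
$k$ {\em narrow} and the others {\em wide}. Cut formulas are narrow, and passing
from a principal formula to an auxiliary one does not increase width. By
induction from the end-sequent upwards, a wide member of a sequent of $\varphi$
therefore stands in the antecedent and is a universal prenex formula with a
non-empty prefix.

\subsection{Evaluating narrow formulas}

The next definitions combine the pebble game with the halving of distances known
from locality arguments~\cite{Gaifman}. The {\em distance} of two points is the
absolute difference of their times. An {\em assignment} $\sigma$ maps finitely
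many names to elements of $\Mod$. It always includes the constants $c_i,d_j$,
with their values in $\Mod$. We write $\sigma_A$ for its restriction to these
constants and the variables free in $A$.

\begin{definition}
An assignment is {\em $r$-coherent} if any two of its points at distance at most
$2^rm$ lie on the same side. For narrow $A$ and $\sigma$ defined on the variables
free in $A$, we define $\sigma\Vdash A$ by recursion. Atoms are evaluated in
$\Mod$ and connectives by their truth tables. Let $A$ have quantifier depth $r$.
\begin{itemize}
\item If $A$ is $\exists x.B$, then $\sigma\Vdash A$ iff there is a $g$ such that
$\sigma_A[x\mapsto g]$ is $(r-1)$-coherent and $\sigma_A[x\mapsto g]\Vdash B$.
Such a $g$ is a {\em witness}.
\item If $A$ is $\forall x.B$, then $\sigma\Vdash A$ iff
$\sigma_A[x\mapsto g]\Vdash B$ whenever this assignment is $(r-1)$-coherent.
\end{itemize}
\end{definition}

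Whether $\sigma\Vdash A$ holds depends only on $\sigma_A$. The two quantifiers
are dual, so everything proved below about witnesses holds equally for
counterexamples to $\forall x.B$.

\begin{definition}
Two assignments $\sigma,\sigma'$ with the same domain are {\em $r$-similar} if
$\sigma(\nu)\approx\sigma'(\nu)$ for all $\nu$, and the names denoting points can
be partitioned into groups such that:
\begin{enumerate}
\item points of different groups have distance greater than $2^rm$;
\item each of $\sigma,\sigma'$ maps each group into a single side;
\item on each group either $\sigma=\sigma'$, or the group consists of at most $k$
bound variables and the two tuples of vertices, in their respective graphs, are
related by $\equiv_r$.
\end{enumerate}
\end{definition}

Two $r$-similar assignments are both $r$-coherent. Coherence and similarity pass
to restrictions and to smaller $r$.

\begin{lemma}\label{lem.similar}
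Let $A$ be narrow of quantifier depth at most $r$, and let $\sigma,\sigma'$ be
$r$-similar. Then $\sigma\Vdash A$ iff $\sigma'\Vdash A$.
\end{lemma}
\begin{proof}
We use induction on $A$. Every term has $\approx$-equivalent values under
$\sigma$ and $\sigma'$. This settles all atoms, except those with predicate $=$,
$E$ or $<$ whose arguments denote two points of the same time. In that case
Lemma~\ref{lem.word} shows that the arguments are built from names whose points
have distance less than $m$ and carry the same vertices as the arguments. These
names belong to one group, and conditions 2 and~3 give the claim. The case of a
connective is immediate.

Let $A$ be $\exists x.B$. We may assume that its quantifier depth is exactly $r$,
that $\sigma=\sigma_A$ and that $\sigma'=\sigma'_A$. Let $g$ be a witness for
$\sigma$; if $x$ is not free in $B$, take $g=0$. By symmetry and the induction
hypothesis it suffices to find $g'$ such that $\sigma[x\mapsto g]$ and
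$\sigma'[x\mapsto g']$ are $(r-1)$-similar. Put $\delta=2^{r-1}m$.

If $g\in L$, take $g'=g$. If $g$ is a point at distance greater than $\delta$
from all points of $\sigma$, take $g'=g$ and let $x$ form a new group.

Otherwise $g$ is within distance $\delta$ of a point of some group $X$. By
condition~1 its distance from every other group exceeds $\delta$. By coherence it
lies on the side of $\sigma(X)$. We add $x$ to $X$. If $\sigma=\sigma'$ on $X$,
take $g'=g$. If not, $X$ consists of bound variables free in $A$. Since $x$ is
free in $B$ and $B$ is narrow, we have $|X|<k$. The extension property supplies a
vertex on the side of $\sigma'(X)$ matching the vertex of $g$. Let $g'$ be the
point with this vertex and the time of $g$. \qed
\end{proof}

\begin{lemma}[Changing sides]\label{lem.sides}
Let $A=\exists x.B$ be narrow of quantifier depth $r$, let $\sigma$ be
$r$-coherent, and let the point $g$ be a witness. Then $g$ is within distance
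$2^{r-1}m$ of a point of $\sigma$ on the same side, or there is a witness
$g'\approx g$ on the other side.
\end{lemma}
\begin{proof}
If $g$ is within that distance of a point of $\sigma_A$, coherence gives the
first alternative. Suppose it is not. Since $r\leq h$, we have $\gA\equiv_r\gB$.
So the other graph has a vertex which is $\equiv_{r-1}$-equivalent to the vertex
of $g$. Let $g'\approx g$ carry that vertex. Then $\sigma_A[x\mapsto g]$ and
$\sigma_A[x\mapsto g']$ are $(r-1)$-similar, with three groups: $\{x\}$ and the
names of $\sigma_A$ on each of the two sides. By Lemma~\ref{lem.similar}, $g'$ is
a witness. \qed
\end{proof}

\begin{lemma}\label{lem.context}
Let $\sigma$ be $r$-coherent, and let all formulas below be narrow and of
quantifier depth at most $r$.
\begin{enumerate}
\item[(a)] Let $x$ be outside the domain of $\sigma$. If $\sigma[x\mapsto g']$ is
$(r-1)$-coherent and $\sigma[x\mapsto g']\Vdash B$, then $g'$ is a witness for
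$\exists x.B$. Conversely, for every witness $g$ there is such a $g'\approx g$.
\item[(b)] Let $A'$ arise from $A$ by replacing occurrences of a term $u$ by $v$,
where no variable of $u$ or $v$ is quantified in $A$. If $u$ and $v$ have the
same value under $\sigma$, then $\sigma\Vdash A$ iff $\sigma\Vdash A'$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The first statement follows by restriction. For the second, take $g'=g$ if
$\sigma[x\mapsto g]$ is $(r-1)$-coherent. Otherwise $g$ is a point, and some
point of $\sigma$ within distance $2^{r-1}m$ of $g$ lies on the other side. As
$\sigma$ is $r$-coherent, all its points within this distance of $g$ lie on that
other side. So the first alternative of Lemma~\ref{lem.sides} fails, and the
second provides $g'$.

(b) We use induction on $A$. Atoms and connectives are immediate. At a quantifier
$\exists x$, remove $x$ from the domain of $\sigma$. By (a), both formulas are
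then evaluated by letting $g$ range over the elements for which
$\sigma[x\mapsto g]$ is $(r-1)$-coherent. The induction hypothesis applies to
each of these assignments. \qed
\end{proof}

\begin{lemma}\label{lem.min}
In the ordered case, let $\sigma$ be an $h$-coherent assignment whose variables
are the parameters of $\varphi$. If $\sigma$ satisfies the antecedent of an
instance of {\rm(min)} in $\varphi$ in the sense of $\Vdash$, then it satisfies
the succedent.
\end{lemma}
\begin{proof}
Both formulas begin with $\exists$, so they are narrow. Let $r$ be the quantifier
depth of $A$; then $r+2\leq h$. Since $<$ well-orders $\Mod$, there is a least
witness $g_0$ for $\exists x.A(x)$. By Lemma~\ref{lem.context}(a) there is a
$g\approx g_0$ such that $\sigma[x\mapsto g]$ is $(r+1)$-coherent and satisfies
$A(x)$. Choose the least such $g$.

Suppose that $g'$ is a counterexample to $\forall y\,(y<x\impl\neg A(y))$ under
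$\sigma[x\mapsto g]$. Then $g'$ is a witness for $\exists x.A(x)$, so
$g_0\leq g'<g$. Hence $g'$ and $g$ are points of the same time. As $x$ is free in
the universal formula, coherence puts them on the same side. So
$\sigma[x\mapsto g']$ is $(r+1)$-coherent too, contrary to the choice of $g$.
Thus $g$ is a witness for the succedent. \qed
\end{proof}

\subsection{Finding a false branch}

For a wide member $A$ of a sequent, let $\sigma\Vdash A$ mean that $A$ holds on
$U$ under $\sigma$. A coherent assignment takes all its values in $U$, because
$d_1$ has time $M$ and side $\gB$. Consequently:
\begin{enumerate}
\item[$(*)$] If a universal prenex member $A$ of a sequent, narrow or wide, holds
on $U$ under $\sigma$, then $\sigma\Vdash A$.
\end{enumerate}
We say that $\sigma$ {\em falsifies} a sequent if, in the sense of $\Vdash$, it
satisfies all formulas on the left and none on the right.

\begin{proof}[of Theorem~\ref{thm.transfer}]
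We walk from the end-sequent towards the initial sequents, as in a
Prover--Adversary game~\cite{PudlakBuss}. After $j$ steps we have a sequent, an
assignment $\sigma$ whose variables are the parameters of $\varphi$, and an
interval of integers $I\subseteq[1,M-1]$, such that:
\begin{itemize}
\item $\sigma$ falsifies the sequent;
\item the points of $\sigma$ on side $\gA$ have times before $I$, and those on
side $\gB$ have times after $I$;
\item $|I|+1\geq M/2^j$.
\end{itemize}
At the start all parameters have value $0$ and $I=[1,M-1]$. The end-sequent is
falsified by $(*)$. Since $j\leq|\varphi|\leq h$, we always have
$|I|+1\geq2^{2h+4}$ and hence $|I|\geq2^{h+2}m$. In particular $\sigma$ is
$h$-coherent. The current sequent is clearly not initial, and by
Lemma~\ref{lem.min} it is not an instance of (min). We distinguish cases by the
inference which derives it.

{\em Structural and propositional inferences, and cuts.} The relation $\Vdash$
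gives each formula a truth value and respects the connectives. So $\sigma$
falsifies a premise.

{\em Equality inferences.} If the equation is false under $\sigma$, its premise
is falsified. Otherwise $A[u]$ and $A[v]$ have the same truth value. This follows
from Lemma~\ref{lem.context}(b) if they are narrow, and from the definition if
they are wide. So the other premise is falsified.

{\em Weak quantifier inferences.} Let $\forall x.B$ in the antecedent be
instantiated by a term $u$ with value $g$; the case of $\exists_{\rm r}$ is dual
to the narrow case. By Lemma~\ref{lem.word}, either $g\in L$, or $g$ is within
distance $m$ of a point of $\sigma$ on the same side. As $|I|\geq2^{h+2}m$, the
assignment $\sigma[x\mapsto g]$ is $h$-coherent. If $\forall x.B$ is narrow, then
$\sigma[x\mapsto g]\Vdash B$, and Lemma~\ref{lem.context}(b) gives
$\sigma\Vdash B\sub{x}{u}$. If it is wide, then $B\sub{x}{u}$ holds on $U$
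because $g\in U$, and $(*)$ gives the same conclusion. So $\sigma$ falsifies the
premise.

In all these cases $\sigma$ and $I$ are kept.

{\em Strong quantifier inferences.} The principal formula is narrow. By duality
let it be $\exists x.B$ in the antecedent, with eigenvariable $a$, and let $g$ be
a witness. If $g\in L$, keep $I$. Otherwise $g$ is a point, say of time $t$. Call
its side {\em correct} if it is $\gA$ and $t$ is at most the midpoint of $I$, or
if it is $\gB$ and $t$ is greater. In the first alternative of
Lemma~\ref{lem.sides} the side of $g$ is correct, since $|I|\geq2^{h+2}m$. In the
second alternative we can choose the side. So we may assume that it is correct.
Replace $I$ by its part after $t$ if the side is $\gA$, and by its part before
$t$ if the side is $\gB$. At least $(|I|-1)/2$ elements remain.

Now pass to $\sigma[a\mapsto g]$. The formulas of the conclusion do not contain
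$a$, so they keep their truth values. The assignment
$\sigma[a\mapsto g][x\mapsto g]$ is $h$-coherent and satisfies $B$. By
Lemma~\ref{lem.context}(b) it satisfies $B\sub{x}{a}$. Hence the premise is
falsified, and all three conditions hold again.

Thus the walk can be continued after any $j\leq|\varphi|$ steps. This is
impossible, since a path passes through each inference at most once. \qed
\end{proof}

\section{Separating the Calculi}

\subsection{The variable hierarchy}

\begin{theorem}[Hierarchy]\label{thm.main}
For $k,n\geq1$ let $S_{k,n}$ be the sequent $\Gamma_{k+1},F(e_n)\seq$. It is a
$\Sigma_1$-sequent with $O(k^2+n)$ symbols and at most two variables in each
formula.
\begin{enumerate}
\item For fixed $k$, it has a tree-like \LKw{k+1}-proof of length $O(n)$.
\item Every \LKw{k}-proof $\varphi$ of it, tree-like or dag-like, satisfies
\[
|\varphi|\ \geq\ \frac{2_{n-1}}{15}-O(k^2+n).
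\]
\end{enumerate}
\end{theorem}
\begin{proof}
Part 1 is Lemma~\ref{lem.short}. For part 2 let $\gA$ be the complete graph on
$p_1,\ldots,p_{k+1}$, let $\gB$ be the complete graph on $q_1,\ldots,q_k$, and
let $M=2_n$. Tuples of length at most $k$ with the same equalities satisfy the
same atoms in these graphs. A tuple of length less than $k$ can be extended by a
new vertex in either graph. By induction on formulas, $\gA\equiv_r\gB$ for
all~$r$.

The sentences of $\Gamma_{k+1}$ are true in $\Mod(\gA,\gB,M,w)$. The sentence
$F(e_n)$ holds on $U$, since the only points of time $M$ in $U$ are
$d_1,\ldots,d_k$. Theorem~\ref{thm.transfer} now gives
$2_{n-1}=\log_2M<15|\varphi|+3\|S_{k,n}\|+13$. \qed
\end{proof}

The short proofs have $2^{O(n)}$ symbols, so the speed-up is non-elementary for
symbol size as well. It does not depend on the equality rules.

\begin{corollary}
Fix $k\geq1$. Treat $=$ as an ordinary predicate and add to the antecedent of
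$S_{k,n}$ the equality axioms for its language, written with at most three
variables each. The resulting sequents have {\LK}-proofs of length $O(n)$ with
cuts of width at most $k+1$. With cuts of width at most $k$ they require length
$2_{n-1}/15-O(n)$.
\end{corollary}
\begin{proof}
The equality axioms are universal and true in $\Mod$, so the lower bound follows
as before. In $H_i(y)$ the argument $y$ occurs only in two atoms, at bounded
depth. Hence $u=v,H_i(u)\seq H_i(v)$ has a proof of bounded length from the
equality axioms, with only quantifier-free cuts. All replacements in the proof of
Lemma~\ref{lem.short} take place at bounded depth in an atom or in the argument
of some $H_i$. So each can be simulated by boundedly many inferences, with cuts
of width at most $k+1$. \qed
\end{proof}

Proposition~\ref{prop.blocks} showed how to split a purely universal block. A few
alternations already make the additional variable exponentially useful. Let
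$2^n_0=n$ and $2^n_{j+1}=2^{2^n_j}$.

\begin{corollary}\label{cor.alt}
Fix $k\geq1$ and $j\geq2$. There are $\Sigma_1$-sequents with $O(n)$ symbols and
at most two variables per formula which have \LKw{k+1}-proofs of length $O(n)$ in
which all cut formulas have $\Pi_{j+1}$ prenex forms, and whose \LKw{k}-proofs,
with arbitrary alternations, have length $\Omega(2^n_{j-1})$.
\end{corollary}
\begin{proof}
Let $u_0=\two$ and $u_{i+1}=\two\cdot u_i$. Then $u_n$ denotes the Church numeral
$2^{2^n}$. Let $e$ be $u_n\cdot\two\cdots\two\cdot s\cdot0$, with $j-2$ further
occurrences of $\two$. It denotes $s^M0$ for $M=2^n_j$, and the lower bound for
$\Gamma_{k+1},F(e)\seq$ follows as in Theorem~\ref{thm.main}.

Derivation~3 of Lemma~\ref{lem.short} gives $\seq H_j(\two)$ and
$H_j(u_i)\seq H_j(u_{i+1})$ without using $H_{j+1}$. So we obtain $H_j(u_n)$ in
$O(n)$ inferences and finish as in that lemma. Finally, $H_0$ has a $\Sigma_1$
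prenex form, and by induction $H_i$ has a $\Pi_{i+1}$ prenex form for $i\geq1$.
\qed
\end{proof}

\subsection{Proofs with an order}

Theorem~\ref{thm.main} uses the symmetry of complete graphs. On a linearly
ordered set, two variables can already say that there are at least $K$ elements.
One might therefore expect an order with a least element principle to make some
fixed width sufficient. We exclude this using the following consequence of
Rossman's lower bound for constant-depth circuits.

\begin{theorem}[Rossman~\cite{Rossman}]\label{thm.rossman}
For every $k$ there is a $K\geq2$ such that no first-order sentence with $k$
variables over $E,<,=$ expresses, on finite ordered graphs, the existence of a
clique of size $K$.
\end{theorem}

Let $\mathrm{Lin}$ be the usual universal axioms stating that $<$ is a strict
linear order.

\begin{theorem}\label{thm.order}
For every $k\geq1$ there is a $K$ such that the $\Sigma_1$-sequents
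$\mathrm{Lin},\Gamma_K,G(e_n)\seq$ have \LKw{K}-proofs of length $O(n)$, while
all their proofs in \LKw{k} extended by {\rm(min)} have length at least
$2_{n-1}/15-O(n)$. Apart from $G(e_n)$, which has $K$ variables, their formulas
have at most three variables.
\end{theorem}
\begin{proof}
Take $K$ from Theorem~\ref{thm.rossman}. The upper bound follows from
Lemma~\ref{lem.short} by weakening. Given a proof in \LKw{k} with (min), define
$h$ as in Theorem~\ref{thm.transfer}. The relation $\equiv_h$ has finitely many
classes of ordered graphs, each defined by a sentence with $k$ variables. So the
graphs with a clique of size $K$ do not form a union of classes. Choose
$\gA\equiv_h\gB$ such that $\gA$ has a clique $p_1,\ldots,p_K$ and $\gB$ has no
clique of that size. Choose the $q_j$ arbitrarily and let $M=2_n$. Then
$\mathrm{Lin}$ and $\Gamma_K$ are true in $\Mod(\gA,\gB,M,w)$, and $G(e_n)$ holds
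on $U$. Theorem~\ref{thm.transfer} gives the bound. \qed
\end{proof}

\section{Conclusion}

We have shown that each additional bound variable in cut formulas can shorten
proofs non-elementarily, already for $\Sigma_1$-sequents with two variables per
formula. A cut-introduction method whose lemmas have bounded width is therefore
non-elementarily far from optimal in the worst case, however many cuts and
alternations it uses.

Three questions remain open. Corollary~\ref{cor.alt} gives an exponential gap for
$\Pi_3$-cuts, and we do not know whether there is one for $\Pi_2$-cuts on
$\Sigma_1$-sequents. Our lower bound counts all inferences, and it would be
interesting to obtain it for quantifier inferences alone. Finally, we do not know
whether the ordered case admits a separation of $k+1$ from $k$ by end-sequents of
fixed width.

\end{document}
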